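# The Log-Star Cost of Hiding Among Oblivious Decoys: Order-Optimal Leakage for Every Finite Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A genuine message is shuffled with $n-1$ decoys generated independently of it. Su, Cheng and Wang showed that, for a fixed prior, the least mutual-information leakage has order $n^{-1}$ for independent decoys and $n^{-2}$ for correlated decoys. We determine the least leakage of i.i.d., heterogeneous independent, and correlated decoys for every non-degenerate finite prior and every $n\ge2$, up to absolute constant factors.

Let $1-\varepsilon$ be the probability of the most likely message. In each class, the optimum has the order of $\varepsilon$ times the value of an explicit allocation problem. For heterogeneous and correlated decoys, the budget in that problem is $n-\log^*(1/\varepsilon)+1$ whenever this number is positive. In particular, leakage $O(\varepsilon)$ requires $\log^*(1/\varepsilon)-O(1)$ decoys. As $\varepsilon\to0$, the largest advantage of heterogeneous over i.i.d. decoys, over all alphabets and all $n$, is a factor $\Theta(\log\log(1/\varepsilon))$.

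For a $\mathrm{Bern}(p)$ message we also obtain sharp constants. With $n$ fixed and $p\to0$, heterogeneous and correlated decoys both have optimal leakage $p(\log^{(n)}(1/p)+1+o(1))$, where $\log^{(n)}$ is the $n$-fold logarithm. Uniformly over $p\le1/2$ and $n\ge\max\{2,\log^*(1/p)\}$, correlated decoys have optimal leakage $2\pi^2p(1-p)/(n-\log^*(1/p)+O(1))^2$.

## 1 Introduction

Honeywords [JR13] and anonymous data collection protect a secret by releasing it among other plausible values. Su, Cheng and Wang [SCW] organized such mechanisms into a hierarchy and found the decay rate of the optimal leakage at each level. Their rates hide constants that depend on the prior. Two situations show why this dependence matters.

**Many possible messages.** A password has far more possible values than a server has decoys. An asymptotic rate for a fixed alphabet does not describe this regime.

**Rare messages.** A sensitive report may almost always say that nothing happened. For a $\mathrm{Bern}(p)$ message and two decoys, [SCW, Theorem 3.5] shows that the best i.i.d. decoys leak $(\frac12+o(1))p\log\log(1/p)$, while two differently distributed decoys can leak $O(p\log\log\log(1/p))$. That theorem leaves open whether the second bound is optimal, what further decoys achieve, and whether correlation helps.

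We give a single characterization covering both situations, with matching constructions and lower bounds.

### 1.1 The Decoy Hierarchy and Effective Budgets

Let $M\sim P=(p_0,\dots,p_d)$, where $d\ge1$, all $p_i>0$, and $p_0$ is a largest probability. A mechanism draws $n-1$ decoys, jointly independent of $M$, and releases a uniformly random ordering $\boldsymbol Z$ of the $n$ values. Following [SCW], we call the mechanism

1. **canonical** if the decoys are i.i.d.;
2. **heterogeneous** if they are mutually independent;
3. **message-oblivious** if their joint law is arbitrary.

Write $L_{\rm can}(P,n)\ge L_{\rm het}(P,n)\ge L_{\rm obl}(P,n)$ for the least value of $I(M;\boldsymbol Z)$ in each class. The mechanism may depend on $P$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Iterated logarithms.** Put $\varepsilon=1-p_0$ and $r_i=p_i/\varepsilon$ for $i\ge1$. Define

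$$\ell_0=1/\varepsilon,\qquad \ell_{j+1}=\log\ell_j,\qquad \tau=\log^*(1/\varepsilon)=\min\{j:\ell_j\le1\},\qquad \Lambda=1+\ell_1 .$$

**Effective budgets.** Set

$$m=\begin{cases}n-\tau+1,&n\ge\tau,\\ 1/\ell_{n-1},&n<\tau,\end{cases}\qquad\qquad m_{\rm can}=n\Lambda^{-1/(n-1)} .$$

For $a\in\{1,2\}$ and $b>0$, define the allocation problem

$$\Psi_a(b)=\min\Big\{\sum_{i=1}^d r_i\log(1+\lambda_i^{-a}) \;:\; \lambda_i>0,\ \sum_{i=1}^d\lambda_i=b\Big\}.$$

Informally, $\lambda_i$ is the expected number of copies of symbol $i$. For binary messages, $\Psi_a(b)=\log(1+b^{-a})$.

### 1.2 Main Results

**Optimal leakage for every prior.** For every $P$ as above and every $n\ge2$, Theorem 3.1 gives

$$L_{\rm can}(P,n)\asymp\varepsilon\Psi_1(m_{\rm can}),\qquad L_{\rm het}(P,n)\asymp\varepsilon\Psi_1(m),\qquad L_{\rm obl}(P,n)\asymp\varepsilon\Psi_2(m).\tag{1}$$

The constants depend on none of $P$, $d$ and $n$. Thus heterogeneity changes the budget, and correlation changes the exponent.

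For $n<\tau$, formula (1) gives $L_{\rm obl}\gtrsim\varepsilon\ell_n$. Leakage $O(\varepsilon)$ therefore requires $n\ge\log^*(1/\varepsilon)-O(1)$. For binary messages, $\log^*(1/\varepsilon)$ independent decoys suffice. Obliviousness is essential to the lower bound, since the single decoy $1-M$ hides a bit perfectly.

**The largest separations.** For all $P$ and $n\ge2$, Corollary 3.1 gives

$$\frac{L_{\rm can}}{L_{\rm het}}\lesssim1+\log\log(e/\varepsilon),\qquad \frac{L_{\rm het}}{L_{\rm obl}}\lesssim\max\{1,m\}.$$

Binary priors attain both orders. Hence heterogeneity yields an unbounded gain only for nearly deterministic messages. Correlation yields only a constant factor while $n\le\log^*(1/\varepsilon)$.

**Sharp constants for binary messages.** Let $P=\mathrm{Bern}(p)$ with $p\le1/2$, so that $\varepsilon=p$. For fixed $n\ge2$ and $p\to0$, Theorem 4.1 gives

$$L_{\rm obl},\,L_{\rm het}=p\,(\ell_n+1+o(1)),\qquad L_{\rm can}=\Big(\frac1{n-1}+o(1)\Big)p\,\ell_2 .$$

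Without decoys the leakage is $H(M)=p(\ell_1+1+o(1))$, so each optimally chosen decoy applies exactly one more logarithm. Taking $n=3$ shows that the heterogeneous construction of [SCW] has optimal order even among correlated mechanisms.

The loss of $\tau$ decoys persists for arbitrarily large $n$. For all $p\le1/2$ and $n\ge\max\{2,\tau\}$, Theorem 4.2 gives

$$L_{\rm obl}=\frac{2\pi^2p(1-p)}{\big(n-\log^*(1/p)+O(1)\big)^2},$$

where the $O(1)$ term is bounded by an absolute constant.

### 1.3 Technical Overview

**A boundary effect that propagates.** Let $N$ count the decoys different from $0$. If all $n$ outputs are nonzero, the observer learns that $M\ne0$, which costs $\ell_1$ nats. So $\Pr(N\ge n-1)$ must be about $1/\ell_1$ or less. But then $n-1$ nonzero outputs are strong evidence as well, which forces $\Pr(N\ge n-2)$ down to about $1/\ell_2$. The argument repeats $\tau$ times and limits $\mathbb EN$ to about $m$.

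**Absorbing the boundary.** Our independent construction makes decoy $j$ nonzero with probability $1/\ell_j$ and uses fair coins for the remaining decoys. Our correlated construction reweights independent counts by a function of their total. That function decreases quadratically and then passes through the values $1/\ell_{\tau-1},\dots,1/\ell_1$.

**An orbit with two phases.** For a bit, the optimal posteriors form an orbit of a one-dimensional map. The orbit first crosses a narrow bottleneck, which produces the constant $2\pi^2$. It then grows like an exponential tower, which takes $\tau+O(1)$ steps.

### 1.4 Related Work

**Decoys in the shuffle model.** The closest work is [SCW], which builds on the analysis of canonical decoys in [SCW25]. From [SCW] we take the model, the histogram representation, and the use of count shifts with Pinsker's inequality. Our heterogeneous construction extends their parameters $1/\ell_1,1/\ell_2$ for $n=3$, and (7) below extends their reference-distribution bound. Their lower bounds for a rare bit have order $p/n$ and $p/n^2$ in the heterogeneous and oblivious classes, and do not detect the iterated logarithms.

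**Optimal additive noise.** Li, Khisti and Mahajan [LKM18, Theorem 3] express the optimal leakage rate of a smart meter with i.i.d. demand $X$ as $\min I(S-X;X)$ over independent battery states $S$. They evaluate the minimum for a fair bit with a unit battery, and numerically in larger examples. For Bernoulli demand and capacity $n-1$ it equals $L_{\rm obl}(\mathrm{Bern}(p),n)$, so Section 4 also applies to their problem. Shamai and Verdú [SV92] study the least favorable noise for binary inputs under a power constraint. The factor $\pi^2$ is familiar from minimizing Fisher information on an interval [FS19] and from the sine-squared noise of [SCW]. The contribution of Theorem 4.2 is its uniformity in $p$ and the log-star shift.

**Borrowed techniques.** In multiphase estimation, Górecki and Demkowicz-Dobrzański [GD22] relax a constraint on a total count to constraints on coordinate means. They also multiply a product trial function by a function of the total. We use both ideas. Estimating the passage time through a bottleneck by an integral is classical in the study of intermittency [PM80].

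### 1.5 Paper Organization

Section 2 collects elementary tools. Section 3 proves (1) and derives the separations. Section 4 treats binary messages, and Section 5 concludes. Proofs omitted from the body appear in full in the appendices.

## 2 Histograms and Reference Measures in the Shuffle-Only Model

Replacing every output symbol outside $\mathrm{supp}(P)$ by $0$ preserves each class and cannot increase leakage. We therefore take all decoys in $\{0,\dots,d\}$.

Let $S$ be the decoy histogram and $T=e_M+S$ the output histogram. Given $T$, the ordering is independent of $M$, so $I(M;\boldsymbol Z)=I(M;T)$. Throughout, write

$$B=\mathbf 1_{\{M\ne0\}},\qquad N=\sum_{i\ge1}S_i,\qquad U=B+N=n-T_0,\qquad \mu=\mathbb EN,\qquad \theta=I(M;T)/\varepsilon .$$

Let $W_i=\mathrm{Law}(T\mid M=i)$. For any finite measure $V$ on the outputs, with total mass $|V|$, nonnegativity of $D_{\rm KL}(\mathrm{Law}(T)\,\|\,V/|V|)$ gives

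$$I(M;T)\le\mathbb E\log\frac{W_M(T)}{V(T)}+\log|V| .\tag{2}$$

We have $\tau\ge1$ and $0<\ell_\tau\le1$. Since $e^x\ge2x$, we also have $\ell_j\ge2\ell_{j+1}$ for $j<\tau$.

**Property 2.1** (Changing the budget). *Each $\Psi_a$ is nonincreasing. For $b>0$ and $t\ge1$,*

$$\Psi_a(b)\le t^a\Psi_a(tb),\qquad \Psi_a(b)\le\Psi_a(tb)+a\log t,\tag{3}$$

$$\Psi_a(b)\ge\log(1+b^{-a}),\qquad \Psi_1(b)\le2\max\{1,b\}\,\Psi_2(b).\tag{4}$$

*Proof.* Monotonicity and (3) follow by rescaling $\lambda$, since $\log(1+cx)$ is at most both $c\log(1+x)$ and $\log c+\log(1+x)$ for $c\ge1$. For (4), use $\lambda_i\le b$ and $\log(1+1/\lambda)\le2\max\{1,\lambda\}\log(1+\lambda^{-2})$. The last inequality is immediate for $\lambda\le1$. For $\lambda\ge1$ it follows from $x/2\le\log(1+x)\le x$ on $[0,1]$. ∎

## 3 Optimal Leakage in the Hierarchy of Decoy Generation

**Theorem 3.1** (Order-optimal leakage for every prior). *The three relations in (1) hold, with absolute constants, for every non-degenerate finite prior $P$ and every $n\ge2$.*

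### 3.1 Lower Bounds for Message-Oblivious Decoys

We first bound the leakage in terms of the expected number of nonzero decoys.

**Lemma 3.1** (Leakage under a mean budget). *Every message-oblivious mechanism satisfies*

$$\theta\ge\sum_{i\ge1}r_i\log\frac1{\mathbb ET_i}\qquad\text{and}\qquad\theta\ge\frac{\Psi_2(\mu+\varepsilon)}{128}.$$

*If the decoys are independent, then also $\theta\ge\Psi_1(\mu+\varepsilon)/128$.*

The trivial bound on this budget is $\mu+\varepsilon\le n$. The next lemma improves it and is the source of the log-star term.

**Lemma 3.2** (Propagation from the boundary). *For any message-oblivious mechanism, let $A=\max\{6,2\theta\}$ and $h=\min\{n,\tau\}-1$. Then $\Pr(N\ge n-j)\le A/\ell_j$ for $0\le j\le h$. Consequently,*

$$\mu+\varepsilon\le12(1+\theta)m.\tag{5}$$

*Proof.* Data processing gives $\theta\ge I(B;U)/\varepsilon\ge D_{\rm KL}(\mathrm{Law}(N+1)\|\mathrm{Law}(U))$.

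The tail bound holds for $j=0$ because $N\le n-1$. Suppose it holds for some $j<h$ and fails for $j+1$, so that

$$u:=\Pr(N\ge n-j-1)>A/\ell_{j+1}.$$

Since $u\le1$, we have $\ell_{j+1}>6$. The set $[n-j,\infty)$ has probability $u$ under $N+1$. Under $U$ it has probability $w\le A/\ell_j+\varepsilon u$. As $\varepsilon\le1/\ell_j$, it follows that $w/u\le(1+\ell_{j+1})/\ell_j$. Data processing and $(1-u)\log(1-u)\ge-u$ now give

$$\theta\ge u\Big(\log\frac uw-1\Big)\ge u\big(\ell_{j+1}-\log(1+\ell_{j+1})-1\big)\ge\frac{u\,\ell_{j+1}}2>\frac A2 .$$

This contradicts $A\ge2\theta$. Summing the tails,

$$\mu+\varepsilon=\frac1{\ell_0}+\sum_{j=1}^{n-1}\Pr(N\ge n-j)\le\sum_{j=0}^{h}\frac A{\ell_j}+(n-1-h)\le\frac{2A}{\ell_h}+(n-\tau)_+\le2Am .$$

This implies (5). ∎

*Proof of the lower bounds in Theorem 3.1.* Take $a=2$ for message-oblivious decoys and $a=1$ for heterogeneous decoys. By (3), (5) and Lemma 3.1,

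$$\Psi_a(m)\le\Psi_a((1+\theta)m)+2\theta\le144\,\Psi_a(\mu+\varepsilon)+2\theta\lesssim\theta .$$

For canonical decoys, $N\sim\mathrm{Bin}(n-1,x)$ for some $x$. The event $U=n$ has probability $\varepsilon x^{n-1}$ and forces $B=1$. Hence $\theta\ge x^{n-1}\ell_1$, and so $x^{n-1}\Lambda\le1+\theta$. Also $\varepsilon\le\Lambda^{-1}\le\Lambda^{-1/(n-1)}$. Therefore

$$\mu+\varepsilon\le(1+\theta)\,m_{\rm can},\tag{6}$$

and $\Psi_1(m_{\rm can})\le\Psi_1(\mu+\varepsilon)+\theta\le129\,\theta$. ∎

### 3.2 Upper Bounds for Independent Decoys

For a random variable $N$ on $\{0,\dots,k\}$ with positive probabilities $s_0,\dots,s_k$, define

$$G(N,y)=\sum_{j<k}s_j\log\frac{s_j}{s_{j+1}}+y\,s_k .$$

The parameter $y$ is the price of reaching the upper boundary. When $k=n-1$, applying (2) to the channel $B\mapsto U$ with $V=(s_0,\dots,s_k,\varepsilon s_k)$ gives

$$I(B;U)\le\varepsilon\,G(N,\Lambda).\tag{7}$$

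The first lemma reduces a general prior to the bit $B$.

**Lemma 3.3** (Reduction to one bit). *Let $N$ be a sum of $n-1$ independent Bernoulli variables with parameters in $(0,1)$ and total mean $\mu$. Some heterogeneous mechanism has $\theta\le G(N,\Lambda)+\Psi_1(\mu)$. The mechanism is canonical if the parameters are equal.*

The next two lemmas bound $G$. The second shows that a decoy with parameter about $1/y$ replaces the price $y$ by roughly its logarithm, provided the other parameters are much larger.

**Lemma 3.4** (Binomial counts). *For $k\ge1$ and $0<x\le1/2$,*

$$G(\mathrm{Bin}(k,x),y)\le\log\Big(1+\frac6{(k+2)x}\Big)+yx^k .$$

**Lemma 3.5** (Removing one decoy). *Let $N'$ be a sum of independent Bernoulli variables with parameters $x_i\in(0,1/2]$, and put $\rho=\sum_i(1-x_i)/x_i$. Obtain $N$ by removing a summand with parameter $x$. Then*

$$G(N',y)\le G(N,\,1+\log\rho+xy).$$

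*Proof of the canonical upper bound in Theorem 3.1.* Take every parameter equal to $\frac12\Lambda^{-1/(n-1)}$. Then $\mu\ge m_{\rm can}/4$. Lemma 3.4, (4) and $m_{\rm can}\le n$ give

$$G(N,\Lambda)\le\log(1+12/m_{\rm can})+2^{1-n}\lesssim\Psi_1(m_{\rm can}).\tag{8}$$

Now apply Lemma 3.3 and (3). ∎

*Proof of the heterogeneous upper bound in Theorem 3.1.* Let $t=\min\{n-1,(\tau-2)_+\}$ and $k=n-1-t$. Use the parameters $1/\ell_1,\dots,1/\ell_t$, together with $k$ copies of $1/2$. Note that $\ell_j>e$ for $1\le j\le t$.

Put $c=4+2\log(k+2)$, and remove the first $t$ summands in order. At step $j$ we have $\rho\le2\ell_j+k\le(k+2)\ell_j$. If the current price is at most $\ell_j+c$, Lemma 3.5 replaces it by at most

$$1+\log(k+2)+\ell_{j+1}+1+c/2=\ell_{j+1}+c .\tag{9}$$

The initial price is $\Lambda\le\ell_1+c$. Hence $G(N,\Lambda)\le G(\mathrm{Bin}(k,\tfrac12),\ell_{t+1}+c)$.

If $n<\tau$, then $k=0$ and $t=n-1$. So $G(N,\Lambda)\le\ell_n+6\le7\log(1+1/m)$, and $\mu\ge m$.

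If $n\ge\tau$, then $\ell_{t+1}\le e$ and $k\ge m/2$. Lemma 3.4 gives

$$G(N,\Lambda)\le\frac{12}{k+2}+2^{-k}(e+c)\lesssim\frac1m\lesssim\log(1+1/m),$$

and $\mu\ge m/4$. In both cases, Lemma 3.3 and Property 2.1 give $\theta\lesssim\Psi_1(m)$. ∎

### 3.3 Upper Bounds for Correlated Decoys

If $n<\tau$, then $m<1$, and (4) shows that the heterogeneous construction already has leakage $O(\varepsilon\Psi_2(m))$. We may therefore assume $n\ge\tau$, so that $m$ is a positive integer.

**Construction** (Counts with an iterated-logarithm cutoff). Let $(\lambda_i)$ attain $\Psi_2(m/6)$. Let $X_1,\dots,X_d$ be independent with the negative binomial laws

$$\nu_i(k)=\binom{k+2}2\frac{\lambda_i^k}{(1+\lambda_i)^{k+3}},\qquad k\ge0 .$$

Write $|X|=\sum_iX_i$. Since $\mathbb EX_i=3\lambda_i$, we have $\mathbb E|X|=m/2$. Define

$$v(u)=\begin{cases}(m-u)^2,&0\le u\le m-1,\\ 1/\ell_{n-u},&m\le u\le n,\end{cases}\qquad\quad C_v=\mathbb E\big[v(|X|);\,|X|\le n-1\big].$$

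For $x\in\mathbb Z_{\ge0}^d$ with $|x|\le n$, set

$$V(x)=\frac{v(|x|)}{C_v}\prod_{i=1}^d\nu_i(x_i).$$

The restriction of $V$ to $\{|x|\le n-1\}$ is a probability distribution. Draw $(S_1,\dots,S_d)$ from it, and let all remaining decoys equal $0$.

**Lemma 3.6** (Leakage of the correlated construction). *For $n\ge\max\{2,\tau\}$, this mechanism has $\theta\lesssim\Psi_2(m)$.*

This completes the proof of Theorem 3.1.

### 3.4 The Largest Separations between the Classes

**Corollary 3.1** (Limits of heterogeneity and correlation). *For every non-degenerate finite $P$ and every $n\ge2$,*

$$L_{\rm can}\lesssim(1+\log\Lambda)\,L_{\rm het},\qquad L_{\rm het}\lesssim\max\{1,m\}\,L_{\rm obl}.$$

*For binary priors, the first bound has the correct order when $n=2\tau$ and $\varepsilon\to0$. The second has the correct order for every binary prior and every $n\ge2$.*

*Proof.* We have $m\le n$ and $\Psi_1(n)\ge1/(n+1)$. By (3),

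$$\Psi_1(m_{\rm can})\le\Psi_1(n)+\frac{\log\Lambda}{n-1}\le(1+3\log\Lambda)\,\Psi_1(m).$$

This gives the first bound, and (4) gives the second.

For a binary prior and $n=2\tau$, we have $\Psi_1(m)\le1/\tau$ and $\Psi_1(m_{\rm can})\ge\frac{\log\Lambda}{2\tau}-\log(2\tau)$. The ratio is therefore at least $(\frac12-o(1))\log\Lambda$. Finally, $\log(1+1/m)/\log(1+m^{-2})\asymp\max\{1,m\}$. ∎

## 4 Sharp Constants for Binary Messages

In this section $P=\mathrm{Bern}(p)$ with $0<p\le1/2$, so $M=B$ and $\varepsilon=p$. Put $\kappa=(1-p)/p\ge1$, and define

$$F_\theta(z)=e^\theta(1-z/\kappa)^{-\kappa}-1\qquad(z<\kappa).$$

A standard saddle-point argument reduces the design problem to an orbit of this map.

**Lemma 4.1** (Exact optimum). *There is a unique $\theta>0$ for which the orbit $z_0=-1$, $z_{j+1}=F_\theta(z_j)$ satisfies $z_0<z_1<\dots<z_n=\kappa$. For this value, $L_{\rm obl}(P,n)=p\theta$.*

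When $n$ is fixed and $p$ is small, each step of the orbit is essentially an exponentiation.

**Theorem 4.1** (One logarithm per decoy). *For fixed $n\ge2$, as $p\to0$,*

$$L_{\rm obl}(P,n)=p(\ell_n+1+o(1)),\qquad L_{\rm het}(P,n)=p(\ell_n+1+o(1)),$$

$$L_{\rm can}(P,n)=\Big(\frac1{n-1}+o(1)\Big)p\,\ell_2 .$$

When $n$ exceeds $\tau$, the additional steps are spent near $z=0$, where $F_\theta$ is close to the identity.

**Theorem 4.2** (The log-star shift). *There is an absolute constant $C$ such that, for all $0<p\le1/2$ and $n\ge\max\{2,\log^*(1/p)\}$,*

$$\left|\,\pi\sqrt{\frac{2p(1-p)}{L_{\rm obl}(P,n)}}-\big(n-\log^*(1/p)\big)\right|\le C .$$

## 5 Conclusion

Up to absolute constants, the optimal leakage of each of the three classes is determined by a budget and an exponent. Heterogeneity can enlarge the budget and correlation doubles the exponent, but neither avoids the loss of $\log^*(1/\varepsilon)$ decoys. For a bit hidden among correlated decoys, this loss is exact to within an additive constant. We have not optimized the constants in Theorem 3.1, and our sharp constants concern binary messages only.

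## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

The function $\psi(u,w)=u\log(u/w)-u+w$ is nonnegative and convex in $u$. Dropping the term $i=0$ and applying Jensen's inequality conditionally on $T_i$ gives

$$I(M;T)=\sum_{i\ge0}\mathbb E\,\psi\big(\Pr(M=i\mid T),p_i\big)\ge\sum_{i\ge1}\mathbb E\,\psi\big(\Pr(M=i\mid T_i),p_i\big)=\sum_{i\ge1}p_iD_i,$$

where $D_i=D_{\rm KL}(\mathrm{Law}(S_i+1)\|\mathrm{Law}(T_i))$. Put $\lambda_i=\mathbb ET_i$, so that $\sum_{i\ge1}\lambda_i=\mu+\varepsilon$. By data processing and Markov's inequality,

$$D_i\ge-\log\Pr(T_i\ge1)\ge\log(1/\lambda_i).$$

This proves the first claim. For the other two, it suffices to show $D_i\ge\frac1{128}\log(1+\lambda_i^{-a})$, with $a=2$ in general and $a=1$ for independent decoys. If $\lambda_i\le1/2$, this follows from $\log(1+\lambda_i^{-a})\le3\log(1/\lambda_i)$.

Suppose $\lambda_i>1/2$, and let $\beta=\max_k\Pr(S_i=k)$. Testing on half-lines shows that $S_i$ and $S_i+1$ have total variation distance at least $\beta$. The law of $T_i$ is their mixture with weights $1-p_i$ and $p_i$, and $p_i\le1/2$. Pinsker's inequality therefore gives

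$$D_i\ge2(1-p_i)^2\beta^2\ge\beta^2/2.$$

By Markov's inequality, $S_i$ has mass at least $1/2$ on at most $2\lambda_i+1\le4\lambda_i$ integers. Hence $\beta\ge1/(8\lambda_i)$.

For independent decoys, $\mathrm{Var}(S_i)\le\lambda_i$. By Chebyshev's inequality, $S_i$ has mass at least $3/4$ on at most $4\sqrt{\lambda_i}+1\le6\sqrt{\lambda_i}$ integers. Hence $\beta\ge1/(8\sqrt{\lambda_i})$. In either case $D_i\ge\lambda_i^{-a}/128$, as required. ∎

### A.2 Proof of Lemma 3.3

Let $(\lambda_i)$ attain $\Psi_1(\mu)$, and let $Q$ assign probability $q_i=\lambda_i/\mu$ to each $i\ge1$. If the $j$th Bernoulli parameter is $x_j$, draw decoy $j$ from $(1-x_j)\delta_0+x_jQ$.

Let $V$ be the law of a histogram generated by drawing $u\sim\mathrm{Law}(U)$ and then taking $u$ independent samples from $Q$ and $n-u$ zeros. For a histogram $t$ with $u=n-t_0$, the multinomial formula gives

$$\frac{W_0(t)}{V(t)}=\frac{\Pr(N=u)}{\Pr(U=u)},\qquad \frac{W_i(t)}{V(t)}=\frac{\Pr(N+1=u)}{\Pr(U=u)}\cdot\frac{t_i}{uq_i}\quad(i\ge1,\ u\ge1).$$

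By (2),

$$I(M;T)\le I(B;U)+\sum_{i\ge1}p_i\,\mathbb E\log\frac{S_i+1}{(N+1)q_i}.$$

We have $\mathbb E[S_i\mid N]=Nq_i$ and

$$\mathbb E\frac1{N+1}=\int_0^1\mathbb Ez^N\,dz\le\int_0^1e^{-\mu(1-z)}\,dz\le\frac1\mu .$$

By Jensen's inequality, the $i$th expected logarithm is at most $\log(1+1/(\mu q_i))=\log(1+1/\lambda_i)$. Combining this with (7) proves the lemma. ∎

### A.3 Proof of Lemma 3.4

Let $N\sim\mathrm{Bin}(k,x)$ and $Y=k-N$. When $Y\ge1$,

$$\frac{s_N}{s_{N+1}}=\frac{1-x}x\Big(\frac{k+1}Y-1\Big)\le\xi(Y):=\frac{1-x}x\Big(\frac{k+1}{Y+1}+\frac{3(k+1)}{(Y+1)(Y+2)}-1\Big).$$

Since $\xi(0)\ge1$, we get $G(N,0)\le\mathbb E\log\xi(Y)\le\log\mathbb E\xi(Y)$. Absorbing the denominators into the binomial coefficients gives

$$\mathbb E\frac1{Y+1}\le\frac1{(k+1)(1-x)},\qquad \mathbb E\frac1{(Y+1)(Y+2)}\le\frac1{(k+1)(k+2)(1-x)^2}.$$

Thus $\mathbb E\xi(Y)\le1+\frac3{(k+2)x(1-x)}\le1+\frac6{(k+2)x}$. Finally, $s_k=x^k$. ∎

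### A.4 Proof of Lemma 3.5

Let $N$ have probabilities $s_0,\dots,s_k$, and set $s_{-1}=s_{k+1}=0$. Then $N'$ has probabilities $s'_j=(1-x)s_j+xs_{j-1}$. Write $\gamma_j=s_j\log(s_j/s_{j+1})$ for $0\le j<k$, and $\gamma_{-1}=0$. For $0\le j<k$, the log-sum inequality gives

$$s'_j\log\frac{s'_j}{s'_{j+1}}\le(1-x)\gamma_j+x\gamma_{j-1}.$$

For $j=k$, the ratio is $s'_k/s'_{k+1}=\rho=\frac{1-x}x+\frac{s_{k-1}}{s_k}\ge1$. If $k\ge1$, then

$$xs_{k-1}\log\rho=x\gamma_{k-1}+xs_{k-1}\log\Big(1+\frac{(1-x)s_k}{xs_{k-1}}\Big)\le x\gamma_{k-1}+s_k .$$

The resulting inequality is trivial for $k=0$. Hence $s'_k\log\rho\le x\gamma_{k-1}+s_k(1+\log\rho)$. Summing over $j\le k$ and adding $ys'_{k+1}=xys_k$ gives the claim. ∎

### A.5 Proof of Lemma 3.6

Identify each histogram with its coordinates $1,\dots,d$. By Jensen's inequality,

$$C_v\ge\mathbb E(m-|X|)_+^2\ge m^2/4 .$$

Since $v\le m^2$, the law of $S$ is pointwise at most four times the law of $X$. Since $v(n)=\varepsilon$, we have $|V|\le1+4\varepsilon/m^2$. Moreover, $W_0=V$ on the support of $W_0$. So (2) gives

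$$\theta\le\sum_{i\ge1}r_i\,\mathbb Eh_i+\frac4{m^2},\qquad h_i=\log\frac{V(S)}{V(S+e_i)}.\tag{10}$$

**Removing the first-order term.** Let $\phi(h)=h-1+e^{-h}$. We have $\mathbb Ee^{-h_i}=V\{x:x_i\ge1\}\ge\Pr(S_i\ge1)$. Therefore

$$\mathbb Eh_i\le\mathbb E\phi(h_i)+\Pr(S_i=0).$$

The definition of $V$ gives $h_i=\alpha_i+\beta(N)-\gamma(S_i)$, where

$$\alpha_i=\log\Big(1+\frac1{\lambda_i}\Big),\qquad\beta(u)=\log\frac{v(u)}{v(u+1)},\qquad\gamma(k)=\log\Big(1+\frac2{k+1}\Big).$$

All three are nonnegative, and $\gamma\le\log3$. For $h\ge0$, we have $\phi(h)\le g(h):=\min\{h,h^2\}$. For $-\log3\le h\le0$, we have $\phi(h)\le h^2$. Since $g$ is increasing and $g(2h)\le4g(h)$, it follows that

$$\mathbb Eh_i\le4g(\alpha_i)+4\,\mathbb Eg(\beta(N))+\mathbb E\gamma(S_i)^2+\Pr(S_i=0).\tag{11}$$

**The coordinate terms.** Put $f_i=\log(1+\lambda_i^{-2})$. Then $g(\alpha_i)\le2f_i$ and $(1+\lambda_i)^{-2}\le f_i$. Comparing $S$ with $X$ gives

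$$\mathbb E\gamma(S_i)^2\le32\,\mathbb E\frac1{(X_i+1)(X_i+2)}=\frac{16}{(1+\lambda_i)^2}\le16f_i,\qquad \Pr(S_i=0)\le\frac4{(1+\lambda_i)^3}\le4f_i .$$

**The cutoff term.** We claim that $v(u)g(\beta(u))\le16$ for $0\le u\le n-1$. There are three cases.

- If $y=m-u\ge2$, then $v(u)=y^2$ and $\beta(u)=2\log\frac y{y-1}\le4/y$.
- If $u=m-1$, then $v(u)=1$ and $\beta(u)=\ell_\tau\le1$.
- If $u=n-j$ with $1\le j\le\tau-1$, then $v(u)=1/\ell_j$ and $\beta(u)=\ell_j-\ell_{j+1}\le\ell_j$.

Consequently,

$$\mathbb Eg(\beta(N))=\frac1{C_v}\sum_{u\le n-1}\Pr(|X|=u)\,v(u)\,g(\beta(u))\le\frac{64}{m^2}.$$

Substituting into (10) and (11) yields $\theta\le28\,\Psi_2(m/6)+260/m^2$. Since $m\ge1$, Property 2.1 bounds this by a constant times $\Psi_2(m)$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

The map $F_\theta$ is increasing, and $1-z/\kappa\le e^{-z/\kappa}$ gives

$$F_\theta(z)\ge e^{\theta+z}-1>z\qquad(\theta>0).\tag{12}$$

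Extend $F_\theta$ by $+\infty$ on $[\kappa,\infty]$. Then $z_n$ is a continuous function of $\theta\ge0$ with values in $(-\infty,\infty]$. It is negative at $\theta=0$, because $F_0(0)=0$, and it tends to infinity with $\theta$. Hence $z_n=\kappa$ for some $\theta>0$, and the orbit increases by (12).

Put $\hat p_j=p(1+z_j)$, so that $0=\hat p_0<\dots<\hat p_n=1$. The recursion says that

$$p\log\frac{\hat p_{j+1}}p+(1-p)\log\frac{1-\hat p_j}{1-p}=p\theta\qquad(0\le j<n).$$

Averaging over any law $(s_j)$ of $N$ gives

$$I(B;U)=p\theta+\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(B\mid U)\,\|\,\mathrm{Bern}(\hat p_U)\big)\ge p\theta .$$

Equality holds for the law determined by

$$\frac{s_j}{s_{j-1}}=\frac{p(1-\hat p_j)}{(1-p)\hat p_j}\qquad(1\le j<n),$$

whose posteriors are exactly the $\hat p_j$. Thus $L_{\rm obl}=p\theta$, which also proves uniqueness. ∎

### B.2 Proof of Theorem 4.1

For small $p$ we have $n<\tau$.

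**Correlated decoys.** Take the orbit of Lemma 4.1 and put $y_j=1+z_j$. By (12), $1/p=y_n\ge e^{z_{n-1}}$, so $-1\le z_j\le\ell_1$ for $j<n$. Since $\ell_1^2/\kappa\to0$, the recursion gives

$$\log y_1=\theta-1+o(1),\qquad\log y_{j+1}=y_j+\log y_1+o(1)\quad(1\le j<n).$$

Theorem 3.1 shows that $\theta\to\infty$, so $y_1\to\infty$. As $y_j\ge y_1$, we get $y_j\sim\log y_{j+1}$ for $1\le j<n$. Descending from $y_n=\ell_0$ yields $y_1\sim\ell_{n-1}$. Hence $\theta=\ell_n+1+o(1)$.

**Heterogeneous decoys.** The lower bound follows from $L_{\rm het}\ge L_{\rm obl}$. For the upper bound, use the parameters $1/\ell_1,\dots,1/\ell_{n-1}$ and stop the iteration (9) one step early. By (7),

$$L_{\rm het}/p\le G\big(\mathrm{Bern}(1/\ell_{n-1}),\,\ell_{n-1}+6\big)\le\ell_n+1+6/\ell_{n-1}.$$

**Canonical decoys.** Equations (7) and (8) give $L_{\rm can}/p\le\frac{\log\Lambda}{n-1}+O(1)$. Conversely, (6) and the first inequality of Lemma 3.1 show that every canonical mechanism has

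$$\theta+\log(1+\theta)\ge\frac{\log\Lambda}{n-1}-\log n .$$

The claim follows because $\log\Lambda\sim\ell_2$. ∎

### B.3 Proof of Theorem 4.2

Take $\theta$ and $(z_j)$ from Lemma 4.1. Write $F=F_\theta$ and $\alpha=\frac1{2(1-p)}\in[\frac12,1]$. We must show that

$$n=\frac\pi{\sqrt{\alpha\theta}}+\tau+O(1).\tag{13}$$

All implied constants in this proof are absolute.

Theorem 3.1 gives $\theta\lesssim(n-\tau+1)^{-2}$. If $\theta>1/10$, then both $n-\tau$ and $\pi/\sqrt{\alpha\theta}$ are bounded, and (13) holds. Assume from now on that $\theta\le1/10$.

Let $J$ be the first index with $z_J\ge1/4$. Bernoulli's inequality gives $(1-z/\kappa)^{-\kappa}\le1/(1-z)$ for $0\le z<1$. Hence $z_J\le F(1/4)\le1/2$.

**Local expansion.** On $[-1,1/2]$, the first four derivatives of $F$ are bounded uniformly in $\kappa\ge1$, and $F'\ge(1+1/\kappa)^{-\kappa-1}\ge1/4$. Put

$$\Delta(z)=F(z)-z,\qquad q(z)=\theta+\alpha z^2 .$$

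On this interval, Taylor's theorem gives

$$\Delta(z)=q(z)+\omega(z)+O(q(z)^2),\qquad\omega(z)=\theta z+\tfrac16F_0'''(0)z^3=O(q(z)^{3/2}).$$

By (12), $\Delta(z)\ge\theta e^z+e^z-1-z\gtrsim q(z)$. Thus $\Delta\asymp q$, and

$$\frac1\Delta=\frac1q-\frac{\Delta-q}{q^2}+\frac{(\Delta-q)^2}{q^2\Delta}=\frac1q-\frac\omega{q^2}+O(1).$$

The function $\omega/q^2$ is odd, and $\Delta\asymp1$ on $[-1,-\frac14]\cup[\frac14,\frac12]$. Therefore

$$\int_{-1}^{z_J}\frac{dz}{\Delta(z)}=\int_{-1/4}^{1/4}\frac{dz}{\theta+\alpha z^2}+O(1)=\frac\pi{\sqrt{\alpha\theta}}+O(1).\tag{14}$$

**Crossing the bottleneck.** Fix $j<J$, and write $h=\Delta(z_j)=z_{j+1}-z_j$ and $\eta=\Delta'(z_j)$. Since $\eta=O(\theta+|z_j|)$, we have $\eta^2=O(h)$. For $t\in[0,1]$,

$$\frac{\Delta(z_j+th)}h=1+t\eta+O(h).$$

This ratio is at least $1/4$, because $\Delta'\ge-3/4$. We may therefore expand its reciprocal and its logarithm with uniform errors:

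$$\int_{z_j}^{z_{j+1}}\frac{dz}{\Delta(z)}=1-\frac\eta2+O(h),\qquad\log\frac{\Delta(z_{j+1})}{\Delta(z_j)}=\eta+O(h).$$

Add half of the second identity to the first, and sum over $j<J$. The step lengths sum to at most $3/2$, so

$$\int_{-1}^{z_J}\frac{dz}{\Delta(z)}+\frac12\log\frac{\Delta(z_J)}{\Delta(-1)}=J+O(1).$$

The logarithm is bounded. By (14), $J=\pi/\sqrt{\alpha\theta}+O(1)$.

**Climbing the tower.** For $z\ge1/4$, (12) gives $F(z)\ge9z/8$. Hence either $n\le J+18$ or $z_{J+18}\ge2$. Once $z_j\ge2$, each further step satisfies

$$z_{j+1}-1\ge e^{z_j}-2\ge e^{z_j-1}.$$

Since $z_n-1<1/p$, there are at most $\tau$ such steps. Thus $n-J\le\tau+18$.

Conversely, let $K$ be the first index in $[J,n]$ with $z_K>\kappa/2$, and put $w_j=2z_j+3$. For $0\le z\le\kappa/2$, we have $F(z)\le e^{\theta+2z}-1$. Hence $w_{j+1}\le e^{w_j}$ for $J\le j<K$. Since $w_J\le4$ and $w_K>\kappa+3>1/p$,

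$$\tau\le K-J+\log^*4\le n-J+2 .$$

So $n-J=\tau+O(1)$, which proves (13). ∎
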